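# The Approximability of Coordinated Stocking and Assortment Customization under the Nested Logit Model

Claude

*Autonomous unpublished manuscript*

In the problem of Bai, El Housni, Rusmevichientong and Topaloglu, a retailer stocks at most $K$ units and then customizes an assortment for each arriving customer. They give a constant-factor approximation under the multinomial logit model and ask about constant factors under other choice models. We show that the standard nested logit model admits none, unless $P=NP$. This holds with one time period, one nest and any fixed rational dissimilarity parameter $\gamma\in(0,1)$, although $\gamma=1$ is the multinomial logit model. We also determine the order of the loss. Suppose that all dissimilarity parameters are at most $\gamma$ and that any two product revenues differ by a factor of at most $\rho$. Unless $P=NP$, the best factor attainable in polynomial time is $\Theta((\log\log\rho)^{-\gamma})$ as $\rho$ grows, with constants depending only on $\gamma$. For $n$ products, our algorithm has a guarantee of $\Omega((\log n)^{-\gamma})$, and this exponent is optimal unless NP has quasi-polynomial-time algorithms. Lastly, we show that a monotone submodular approximation to the fluid linear program, which is the tool that Bai et al. use, must lose a factor of order $(\log\rho)^{\gamma}$ on some nested logit instances.

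## 1. Introduction

A retailer with a small warehouse commits to its inventory before seeing its customers, but it can tailor what each customer sees. Two parts of this decision are often easy on their own. Once the stock is fixed, we can find the best assortment for any one customer. If there is only one customer, then we can find the best set of $K$ products to carry. Under the multinomial logit model, coordinating these decisions across many customer types costs only a constant factor. It is natural to expect the same from other tractable choice models.

In this paper, we show that this expectation fails for the nested logit model. It fails even with a single nest, where a customer first decides whether to buy and then picks a product by a logit rule. We work in the model of Bai et al. (2025), whose concluding section proposes constant-factor guarantees under general choice models, and under other structured choice models, as research directions. The nested logit model is on their list of tractable models and satisfies all of their standing assumptions.

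**Technical Contributions:** Group the products into price classes by rounding each revenue down to a power of two. Let $L$ be the number of nonempty classes, and fix a rational $\gamma\in(0,1)$.

*Complexity.* With one time period and one nest with dissimilarity parameter $\gamma$, it is NP-hard to improve on a factor of order $(\log L)^{-\gamma}$. Under this model, the revenue from a customer is essentially the revenue from the best single price class. A good stocking decision therefore serves each customer deeply in one class, whereas a poor one serves her thinly in many. Our reduction makes it hard to tell whether a good decision exists.

*Inventory Stocking Decisions.* We give a deterministic polynomial-time algorithm with a matching guarantee of order $(1+\ln L)^{-\gamma}$, provided that all dissimilarity parameters are at most $\gamma$. It allows any horizon, nonstationary arrivals, any number of nests and a different nesting for each customer type. The algorithm rounds a linear program by giving each price class one shared, heavy-tailed multiplier.

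*Submodular Surrogates.* Under the multinomial logit model, Bai et al. (2025) approximate the fluid linear program within a factor of two by a monotone submodular function. We give a nested logit instance on which every such function loses a factor of order $L^\gamma$. This loss is exponentially larger than the loss of our algorithm.

*Positioning Our Work.* To our knowledge, the strongest earlier hardness bound that applies to this problem under the nested logit model is $1-\frac1e$, inherited from the multinomial logit model. We know of no earlier guarantee stated for this model, apart from the one in Bai et al. (2025) for $K$ much larger than $n$. Our results concern orders of growth. The constants are large and we have not optimized them.

**Related Literature:** El Housni and Topaloglu (2023) introduce the single-period problem under the multinomial logit model and prove $1-\frac1e$ hardness. Udwani (2021) gives a $(\frac12-\epsilon)$-approximation, and El Housni and Hennebelle (2026) give a $\frac12$-approximation. For the dynamic problem under the same choice model, Bai et al. (2025) obtain $\frac14(1-\frac1e)$, which Sun et al. (2024) raise to $\frac12(1-\frac1e)-\epsilon$. Feldman et al. (2026) turn an $\alpha$-approximation for the single-period problem into a $0.486\,\alpha$-approximation for the dynamic one under any substitutable choice model. Our hardness result shows that the nested logit model offers no constant $\alpha$ for this reduction.

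With one customer, nested logit assortment optimization is polynomially solvable, both without constraints and with a cardinality constraint; see Davis et al. (2014) and Feldman and Topaloglu (2015). Thus, our hardness has a different source from that of ranking-based models, where the unconstrained problem is already inapproximable; see Aouad et al. (2018).

We borrow several tools. Hashing labels to price classes follows the partition systems of Feige (1998). Patton et al. (2023) show that a norm closely related to the nested logit revenue function is far from submodular, and Proposition 4.3 adapts the standard grid argument in their Lemma 2.9. Relaxing the storage capacity into one constraint on the number of products and one on total sales appears in Feldman et al. (2026) and the work they build on. Our rounding uses shared random thresholds, as in Kleinberg and Tardos (2002), followed by a scaling step in the spirit of contention resolution; see Chekuri et al. (2014).

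**Organization:** Section 2 gives the model and Section 3 states the main results. Section 4 studies price classes and submodular surrogates. Section 5 proves the hardness result. Section 6 gives the algorithm, and Section 7 concludes.

## 2. Problem Formulation

The set of products is $\mathcal N=\{1,\dots,n\}$, and product $i$ has revenue $r_i>0$. In each period $t=1,\dots,T$, at most one customer arrives, and she has type $j\in\mathcal M$ with probability $\lambda_{jt}$. Arrivals in different periods are independent. After observing her type, we offer a set $S$ of products that are in stock, and she buys product $i$ with probability $\phi_{ij}(S)$. Let $J_1(\boldsymbol c)$ be the optimal total expected revenue from initial inventories $\boldsymbol c$. For an integer capacity $K\ge1$, the joint stocking and assortment customization problem is

$$\mathsf{opt}=\max\Big\{J_1(\boldsymbol c):\boldsymbol c\in\mathbb Z_+^n,\ \sum_i c_i\le K\Big\}.\tag{1}$$

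Let $\tau_j=\sum_t\lambda_{jt}$, which we take to be positive. The linear programming-based surrogate and its stocking problem are

$$f(\boldsymbol c)=\max_{\boldsymbol w\ge0}\Big\{\sum_{j,S,i}r_i\phi_{ij}(S)w_j(S):\ \sum_{j,S}\phi_{ij}(S)w_j(S)\le c_i\ \ \forall i,\quad \sum_Sw_j(S)\le\tau_j\ \ \forall j\Big\},\tag{2}$$

$$\mathsf{app}=\max\Big\{f(\boldsymbol c):\boldsymbol c\in\mathbb Z_+^n,\ \sum_ic_i\le K\Big\}.\tag{3}$$

Under the nested logit model, each type $j$ partitions the products into nests and has preference weights $v_{ij}\ge0$. We index the nests of different types separately. Nest $\ell$ of type $j$ has dissimilarity parameter $\gamma_\ell\in(0,1]$, and $V_\ell(S)$ is the sum of $v_{ij}$ over the products of $S$ in this nest. For $i\in S$ in nest $\ell$,

$$\phi_{ij}(S)=\frac{V_\ell(S)^{\gamma_\ell}}{1+\sum_{\ell'}V_{\ell'}(S)^{\gamma_{\ell'}}}\cdot\frac{v_{ij}}{V_\ell(S)},$$

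where the sum is over the nests of type $j$. Throughout, $0/0=0$ and all input data are rational. This is the standard form of the model, with no outside option inside the nests. It is *substitutable*, meaning that removing a product never lowers the choice probability of another product.

We use two results from Bai et al. (2025), which hold under any substitutable choice model. First, $f(\boldsymbol c)\ge J_1(\boldsymbol c)$, so $\mathsf{app}\ge\mathsf{opt}$ (their Section 4). Second, consider the *sampling policy*, which draws an assortment for type $j$ with the probabilities $w_j(S)/\tau_j$ from an optimal solution to (2) and removes the sold-out products. This policy earns at least $\frac12f(\boldsymbol c)$ from inventories $\boldsymbol c$ (their Theorem 7.1). As in their paper, we regard (2) as efficiently solvable, because its column generation subproblem is the problem solved by Davis et al. (2014).

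If $w_j(S)>0$ in (2) and $S$ contains a product $i$ with $c_i=0$, then $v_{ij}=0$, so deleting $i$ from $S$ changes nothing. Thus, we may assume that (2) offers only stocked products. In particular, let $R_j(S)$ be the largest expected revenue from offering a subset of $S$ to type $j$. Then

$$f(\boldsymbol c)=J_1(\boldsymbol c)=\sum_j\lambda_{j1}R_j(\{i:c_i\ge1\})\qquad\text{when }T=1.\tag{4}$$

*Price class* $k$ is the set $\mathcal N_k=\{i:2^k\le r_i<2^{k+1}\}$. With $\rho=\max_ir_i/\min_ir_i$, the number $L$ of nonempty classes satisfies $L\le\min\{n,\,2+\log_2\rho\}$.

## 3. Main Results

We fix a rational $\gamma\in(0,1)$ for the rest of the paper. Our first theorem limits what any algorithm can achieve.

**Theorem 3.1 (Complexity)** *Consider instances with $T=1$ in which every customer type has a single nest with dissimilarity parameter $\gamma$. The following statements hold for each of problems (1) and (3).*

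*(a) Fix a power of two $L\ge2$. Unless $P=NP$, there is no polynomial-time $\frac{82}{(1-\gamma)^2}(\log_2L)^{-\gamma}$-approximation algorithm for such instances with revenues in $\{2,4,\dots,2^L\}$.*

*(b) Fix $\epsilon\in(0,\gamma)$. Unless every problem in NP is solvable in deterministic quasi-polynomial time, there is no polynomial-time $(\log_2n)^{-\gamma+\epsilon}$-approximation algorithm for such instances.*

Our second theorem matches this limit with any number of periods and nests.

**Theorem 3.2 (Performance Guarantee)** *Suppose that $\gamma_\ell\le\gamma$ for every nest $\ell$, and let $\alpha=\kappa\,(1-\gamma)(1+\ln L)^{-\gamma}$, where $\kappa>0$ is an absolute constant. In deterministic polynomial time, we can find feasible stocking quantities $\widehat{\boldsymbol c}$ with $f(\widehat{\boldsymbol c})\ge2\alpha\,\mathsf{app}$. Consequently, the sampling policy earns at least $\alpha\,\mathsf{opt}$ from $\widehat{\boldsymbol c}$.*

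The instances in Theorem 3.1(a) have $\rho\le2^{L-1}$. Therefore, unless $P=NP$, the best factor over instances with revenue ratio at most $\rho$ is $\Theta((\log\log\rho)^{-\gamma})$. Since $L\le n$, Theorem 3.2 also matches the exponent in Theorem 3.1(b).

## 4. Price Classes and Submodular Surrogates

We repeatedly sum geometric series. Let $x>0$ and $p\in(0,1]$, and let $d$ range over the integer powers of two. Because $1-2^{-p}\ge p/2$, we have

$$\sum_{d\le x}d^{\,p}\le\frac2p\,x^p,\qquad\sum_{d\ge x}d^{-p}\le\frac2p\,x^{-p}.\tag{5}$$

The next lemma is the reason that one price class captures a constant fraction of the revenue of a nest. It has no analogue at $\gamma=1$.

**Lemma 4.1 (Single Price Class)** *For any $\beta\in(0,1)$ and any finitely supported probability vector $(q_k:k\in\mathbb Z)$, we have $\sum_k2^kq_k\le\frac3{1-\beta}\max_k2^kq_k^\beta$.*

*Proof:* Let $\zeta$ be the maximum. The terms with $2^k\le\zeta$ add up to at most $\zeta$. If $2^k>\zeta$, then $q_k\le(\zeta/2^k)^{1/\beta}$ gives $2^kq_k\le\zeta(\zeta/2^k)^{1/\beta-1}\le\zeta(\zeta/2^k)^{1-\beta}$. By (5), these terms add up to at most $2\zeta/(1-\beta)$. ■

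Both of our negative results use customers of the following form. Suppose that the classes are $k=1,\dots,L$ and that each product in $\mathcal N_k$ has revenue exactly $2^k$. Set $\epsilon_k=2^{-\lceil k/\gamma\rceil}$, so that $\frac12\le2^k\epsilon_k^\gamma\le1$. A type $j$ is *balanced* with *scores* $a_i\ge0$ if it has one nest with parameter $\gamma$ and $v_{ij}=\epsilon_ka_i$ for all $i\in\mathcal N_k$. For such a type, let $A_k(S)=\sum_{i\in S\cap\mathcal N_k}a_i$.

**Lemma 4.2 (Balanced Customers)** *A balanced type satisfies $R_j(S)\le\frac3{1-\gamma}\max_kA_k(S)^\gamma$. If $A_k(S)\ge1$ for some $k$, then $R_j(S)\ge\frac13$.*

*Proof:* Consider an assortment $Q\subseteq S$ with total weight $V>0$, and set $q_k=\epsilon_kA_k(Q)/V$. Its expected revenue is at most $V^\gamma\sum_k2^kq_k$. By Lemma 4.1, this is at most $\frac3{1-\gamma}\max_k2^k\epsilon_k^\gamma A_k(Q)^\gamma$, which gives the first claim. If $A_k(S)\ge1$, then offering $S\cap\mathcal N_k$ earns at least $2^k\epsilon_k^\gamma/(1+\epsilon_k^\gamma)\ge\frac13$. ■

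Under the multinomial logit model, Lemma 5.2 and Theorem 5.3 of Bai et al. (2025) give a monotone submodular function between $\frac12f$ and $f$. In the next proposition, we show that no such function exists here.

**Proposition 4.3 (Submodular Surrogates)** *For every $L$, there is an instance with one period, one balanced type and $L^2$ products in $L$ classes such that any monotone submodular $g$ with $\alpha f\le g\le f$ and $\alpha>0$ has $\alpha\le\frac{18}{1-\gamma}L^{-\gamma}$.*

*Proof:* Put $L$ products in each class, give each product the score $1/L$, and let the customer arrive with probability one. We identify sets with their indicator vectors. By (4) and Lemma 4.2, $g(\mathcal N_k)\ge\alpha/3$. Starting from $S_0=\varnothing$, obtain $S_k$ from $S_{k-1}$ by adding the product of $\mathcal N_k$ with the largest marginal value. Submodularity and monotonicity give

$$g(S_k)-g(S_{k-1})\ge\frac{g(S_{k-1}\cup\mathcal N_k)-g(S_{k-1})}L\ge\frac{\alpha/3-g(S_L)}L.$$

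Adding over $k$ yields $g(S_L)\ge\alpha/6$. On the other hand, $A_k(S_L)=1/L$ for every $k$, so $g(S_L)\le f(S_L)\le\frac3{1-\gamma}L^{-\gamma}$. ■

## 5. Complexity of the Stocking Decisions

In this section, we prove Theorem 3.1. A Label Cover instance consists of a bipartite graph with sides $\mathcal U$ and $\mathcal W$, label sets $\Sigma$ and $\Gamma$ for the two sides, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling satisfies $e=(u,\omega)$ if $\pi_e$ sends the label of $u$ to the label of $\omega$. The *value* of the instance is the largest fraction of edges that a labeling satisfies. We write $u(e)$ for the endpoint of $e$ in $\mathcal U$.

The following standard result combines the PCP theorem of Arora et al. (1998), the regular formulas of Feige (1998) and the parallel repetition theorem of Raz (1998).

**Theorem 5.1 (Label Cover)** *Given a 3SAT formula of size $N$ and an integer $M\ge1$, we can construct in time $N^{O(M)}$ a Label Cover instance that is regular on each side and has $|\Sigma|,|\Gamma|\le2^{O(M)}$. Its value is one if the formula is satisfiable, and at most $2^{-4M}$ otherwise.*

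To keep the reduction small, we use pairwise independence. For finite sets $I$ and $\Omega$, we can generate pairwise independent uniform elements of $\Omega$, indexed by $I$, from $|\Omega|^{1+\lceil\log_2|I|\rceil}$ equally likely outcomes. To do so, view $\Omega$ as a cyclic group and each index as a binary string $x$, and use $g_0+\sum_sx_sg_s$ with independent uniform $g_0,g_1,\ldots\in\Omega$.

**Construction:**

Let $L=2^M$ and $T=1$. There is a product $(k,u,\sigma)$ with revenue $2^k$ for each $k\in\{1,\dots,L\}$, $u\in\mathcal U$ and $\sigma\in\Sigma$. The capacity is $K=L|\mathcal U|$. The customer types are the outcomes of the following experiment, and the arrival probability of a type is the probability of its outcome.

1. Choose a *scale* $d$ uniformly from $\{2,4,\dots,2^M\}$.
2. Split $\{1,\dots,L\}$ into $L/d$ intervals of length $d$, and choose one interval $B$ uniformly.
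3. Choose $\omega\in\mathcal W$ uniformly. Choose edges $e_1,\dots,e_d$ at $\omega$ that are uniform and pairwise independent.
4. Independently of Step 3, choose a map $\eta:\Gamma\to B$ with uniform and pairwise independent values.

The resulting type is balanced, with scores

$$a_{(k,u,\sigma)}=\frac1d\,\big|\{p:\ u(e_p)=u,\ \ \eta(\pi_{e_p}(\sigma))=k\}\big|.$$

The instance has $n=N^{O(M)}$ products, and we can write it down in time $N^{O(M^2)}$.

If a labeling satisfies all edges, then we stock one unit of $(k,u,\sigma)$ for every $k$ and $u$, where $\sigma$ is the label of $u$. For any customer, the labels of $u(e_1),\dots,u(e_d)$ all project to the label $b$ of $\omega$. Hence, $A_{\eta(b)}=1$, and Lemma 4.2 gives

$$\mathsf{opt}\ge\tfrac13\qquad\text{if the formula is satisfiable.}\tag{6}$$

Without a good labeling, the score of a customer of scale $d$ is spread over her $d$ classes. The retailer can respond by stocking one class in $d$ with $d$ times as many products, but this response suits only one scale. The next lemma shows that the $M$ scales must in effect share the capacity, whatever the retailer does. Let $\Phi(S)=\mathbb E\{\max_kA_k(S)^\gamma\}$, where the expectation is over the customer type.

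**Lemma 5.2 (Competing Scales)** *If the Label Cover value is at most $L^{-4}$, then $\Phi(S)\le\frac9{1-\gamma}M^{-\gamma}$ for every $S$ with $|S|\le K$.*

*Proof:* Let $X_{ke}$ be the number of labels $\sigma$ with $(k,u(e),\sigma)\in S$. Let $X_{keb}$ be the number of these labels with $\pi_e(\sigma)=b$, and let $\mu_{k\omega}$ be the average of $X_{ke}$ over the edges at $\omega$. If $k$ and $\omega$ are independent and uniform and $e$ is a uniform edge at $\omega$, then $u(e)$ is uniform by regularity. Therefore,

$$\mathbb E\{\mu_{k\omega}\}=\mathbb E\{X_{ke}\}=\mathbb E\Big\{\sum_bX_{keb}\Big\}=\frac{|S|}{K}\le1.\tag{7}$$

Write $\mathbb E_d$ for the expectation conditional on the scale $d$. We have $A_k=0$ for $k\notin B$, whereas for $k\in B$,

$$A_k=\frac1d\sum_{p=1}^d\sum_{b\in\Gamma}X_{ke_pb}\,I_{kb},\qquad I_{kb}=\mathbf 1(\eta(b)=k).$$

We evaluate the expectation of a sum over $k\in B$ as $d$ times the expectation for a uniformly chosen $k\in B$. With this choice, $(k,\omega,e_p)$ has the distribution in (7) for every $d$ and $p$. Given $B$, $k$, $\omega$ and the edges, the indicators $(I_{kb}:b\in\Gamma)$ are pairwise independent with mean $1/d$.

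Call the term $(p,b)$ of $A_k$ *crowded* if at least one of the following conditions holds:

$$\text{(i) }\ d<M\mu_{k\omega},\qquad\text{(ii) }\ d^2<MX_{ke_p},\qquad\text{(iii) }\ d<MX_{ke_pb}.$$

Let $A_k'$ be the part of $A_k$ that comes from the terms that are not crowded, and set

$$G_k=\mathbf 1(\text{i})\,A_k^\gamma+\sum_p\mathbf 1(\text{ii})\Big(\frac1d\sum_bX_{ke_pb}I_{kb}\Big)^\gamma+\sum_{p,b}\mathbf 1(\text{iii})\Big(\frac{X_{ke_pb}}d\Big)^\gamma I_{kb}.$$

Because $x^\gamma$ is subadditive, we have $A_k^\gamma\le G_k+(A_k')^\gamma$. It follows that

$$\max_kA_k^\gamma\le\sum_{k\in B}G_k+\Big(\sum_{k\in B}(A_k')^2\Big)^{\gamma/2}.\tag{8}$$

First, we bound the crowded terms. Given $(k,\omega)$, the mean of $A_k$ is $\mu_{k\omega}/d$. Given $(k,e_p)$, the mean of $\frac1d\sum_bX_{ke_pb}I_{kb}$ is $X_{ke_p}/d^2$. Applying Jensen's inequality to the first two parts of $G_k$ and computing the third directly, we get

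$$\mathbb E_d\Big\{\sum_{k\in B}G_k\Big\}\le\mathbb E\Big\{d^{1-\gamma}\mu_{k\omega}^\gamma\mathbf 1(d<M\mu_{k\omega})+(d^2)^{1-\gamma}X_{ke}^\gamma\mathbf 1(d^2<MX_{ke})+\sum_bd^{1-\gamma}X_{keb}^\gamma\mathbf 1(d<MX_{keb})\Big\}.$$

The distribution on the right side does not depend on $d$, so we can add over $d$ inside the expectation. By (5), the first part adds up to at most $\frac2{1-\gamma}M^{1-\gamma}\mu_{k\omega}$. The other two parts satisfy the same bound with $X_{ke}$ and $\sum_bX_{keb}$ in place of $\mu_{k\omega}$. Using (7),

$$\sum_d\mathbb E_d\Big\{\sum_{k\in B}G_k\Big\}\le\frac6{1-\gamma}M^{1-\gamma}.\tag{9}$$

Second, we bound the remaining terms. Expand $(A_k')^2$ over pairs of terms $(p,b)$ and $(p',b')$. By pairwise independence, the four kinds of pairs contribute at most the following amounts to $\mathbb E_d\{\sum_{k\in B}(A_k')^2\}$:

$$\begin{aligned}
p=p',\ b=b':&\quad\mathbb E\Big\{\sum_b\frac{X_{keb}^2}{d}\,\mathbf 1(d\ge MX_{keb})\Big\},\\
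p=p',\ b\ne b':&\quad\mathbb E\Big\{\frac{X_{ke}^2}{d^2}\,\mathbf 1(d^2\ge MX_{ke})\Big\},\\
p\ne p',\ b\ne b':&\quad\mathbb E\Big\{\frac{\mu_{k\omega}^2}{d}\,\mathbf 1(d\ge M\mu_{k\omega})\Big\},\\
p\ne p',\ b=b':&\quad\frac{d^4}{M^2}\,\mathbb E\Big\{\sum_b\frac{X_{keb}}{X_{ke}}\cdot\frac{X_{ke'b}}{X_{ke'}}\Big\}.
\end{aligned}$$

In the last line, $e$ and $e'$ are independent uniform edges at $\omega$, and we use the fact that $X_{ke},X_{ke'}\le d^2/M$ for terms that are not crowded. By (5) and (7), each of the first three lines adds up over $d$ to at most $2/M$.

For the last line, fix $k$ and label the vertices independently as follows. Give $u$ a uniform label among those with $(k,u,\sigma)\in S$. For $\omega$, choose a uniform edge $e'$ at $\omega$ and a uniform label $\sigma'$ with $(k,u(e'),\sigma')\in S$, and use $\pi_{e'}(\sigma')$. Whenever there is no label to choose from, use an arbitrary one. The expected fraction of satisfied edges is at least the expectation in the last line, conditional on $k$. That expectation is therefore at most $L^{-4}$, and the last line is at most $1/M^2$ for each of the $M$ scales. Altogether,

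$$\sum_d\mathbb E_d\Big\{\sum_{k\in B}(A_k')^2\Big\}\le\frac7M.\tag{10}$$

We average (8) over the $M$ scales and use (9), (10) and Jensen's inequality to obtain

$$\Phi(S)\le\frac6{1-\gamma}M^{-\gamma}+\Big(\frac7{M^2}\Big)^{\gamma/2}\le\frac9{1-\gamma}M^{-\gamma}.\qquad■$$

**Proof of Theorem 3.1:**

By (4), problems (1) and (3) coincide on our instances. Suppose that an algorithm returns an $\alpha$-approximate solution with $\alpha\ge82(1-\gamma)^{-2}M^{-\gamma}$, and let $S$ be the set of products that it stocks. If the formula is satisfiable, then (6) and Lemma 4.2 give $\Phi(S)\ge\frac{1-\gamma}9\alpha\ge\frac{82}{9(1-\gamma)}M^{-\gamma}$. Otherwise, Lemma 5.2 gives $\Phi(S)\le\frac{81}{9(1-\gamma)}M^{-\gamma}$. Computing $\Phi(S)$ to a fixed relative accuracy takes time polynomial in the size of the instance and decides satisfiability. For fixed $M=\log_2L$, the reduction runs in polynomial time, which proves (a).

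For (b), fix an integer $s$ with $(1+\frac1s)(\gamma-\epsilon)<\gamma$, and let $M=\lceil\log_2N\rceil^s$. The reduction now runs in quasi-polynomial time, and $\log_2n=O(M\log N)=O(M^{1+1/s})$. Thus, $(\log_2n)^{-\gamma+\epsilon}\ge82(1-\gamma)^{-2}M^{-\gamma}$ for all large $N$, and the same argument applies. ■

## 6. Stocking Decisions under the Nested Logit Model

In this section, we prove Theorem 3.2. We formulate a linear program in which each nest offers one price class at a time. We round its solution into a set of products with sales targets, and then convert the targets into stocking quantities.

A *block* $a=(\ell,k)$ consists of a nest $\ell$ of some type $j$ and a nonempty price class $k$. Let $\mathcal N_a$ be the set of products in this nest and class with $v_{ij}>0$. We write $\tau_a=\tau_j$, $r_a=2^k$, $\gamma_a=\gamma_\ell$ and $V_a(S)=\sum_{i\in S\cap\mathcal N_a}v_{ij}$. Sums over $a\in\ell$ and $a\in j$ range over the blocks of nest $\ell$ and of type $j$, respectively.

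An *option* is a triple $(a,i,h)$ with $i\in\mathcal N_a$ and $h\in\{1,\dots,2n\}$. It stands for offering product $i$ when this product has about a $1/h$ share of the weight offered in block $a$. For each option, we compute a rational number $\psi_{aih}$ with

$$\tfrac12\min\{1,(hv_{ij})^{\gamma_a}\}\le\psi_{aih}\le\min\{1,(hv_{ij})^{\gamma_a}\}.$$

In the linear program below, $x_i$, $z_a$ and $u_{aih}$ are the probabilities of carrying a product, offering a block and using an option, and $y_a$ is the sales probability of a block. All variables lie in $[0,1]$.

$$\begin{aligned}
\mathsf{relax}=\max\ &\sum_a\tau_ar_ay_a\\
\text{s.t. }&\sum_ix_i\le K,\qquad\sum_a\tau_ay_a\le K,\qquad\sum_{a\in j}y_a\le1\ \ \forall j,\qquad\sum_{a\in\ell}z_a\le1\ \ \forall\ell,\\
&\sum_hu_{aih}\le\min\{x_i,z_a\}\ \ \forall a,\ i\in\mathcal N_a,\\
&\sum_{i,h}\frac{u_{aih}}h\le z_a\ \ \forall a,\qquad y_a=\sum_{i,h}\psi_{aih}\frac{u_{aih}}h\ \ \forall a.
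\end{aligned}\tag{11}$$

**Lemma 6.1 (Relaxation)** *We have $\mathsf{relax}\ge\frac{1-\gamma}{48}\,\mathsf{app}$.*

*Proof:* Let $\boldsymbol c^*$ solve (3), and let $\boldsymbol w^*$ solve (2) at $\boldsymbol c^*$ while offering only stocked products. Set $x_i=\mathbf 1(c_i^*\ge1)$. Fix a type $j$, an assortment $S$ with $w_j^*(S)>0$, and a nest $\ell$ of this type with $V_\ell(S)>0$. Let $p\le\min\{1,V_\ell(S)^{\gamma_\ell}\}$ be the probability of a purchase in this nest, and let $q_k=V_{(\ell,k)}(S)/V_\ell(S)$.

Choose $k$ to maximize $2^kq_k^{\gamma_\ell}$, and set $a=(\ell,k)$ and $p'=p\,q_k^{\gamma_\ell}$. Then $p'\le\min\{p,V_a(S)^{\gamma_a}\}$. By Lemma 4.1, the expected revenue from the nest is at most $2p\sum_{k'}2^{k'}q_{k'}\le\frac6{1-\gamma}r_ap'$.

Set $z_a=1$. For each $i\in S\cap\mathcal N_a$ with $h_i=\lceil V_a(S)/v_{ij}\rceil\le2n$, set $u_{aih_i}=1$. All other $z$ and $u$ variables of the nest are zero. The omitted products carry at most half of $V_a(S)$, and $1/h_i$ lies between $v_{ij}/(2V_a(S))$ and $v_{ij}/V_a(S)$. Hence, $\frac14\le\sum_i1/h_i\le1$, where the sum is over the included products. Also, $h_iv_{ij}\ge V_a(S)$ gives $\psi_{aih_i}\ge p'/2$, so $y_a\ge p'/8$.

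Scale the $u$ variables down until $y_a=p'/8$. Now $y_a\le p$, and $r_ay_a$ is at least $\frac{1-\gamma}{48}$ times the expected revenue from the nest. Do this for every nest of type $j$, using zeros when $V_\ell(S)=0$. The resulting variables satisfy all constraints in (11) that belong to type $j$, and so does their combination over $S$ with the weights $w_j^*(S)/\tau_j$. Lastly, $\sum_ix_i\le K$, and $\sum_a\tau_ay_a$ is at most the total expected sales under $\boldsymbol w^*$, which is at most $\sum_ic_i^*\le K$. ■

**Rounding with Shared Multipliers:**

Fix an optimal solution to (11). Let $y_{jk}$ be the sum of $y_a$ over the blocks of type $j$ in class $k$. For $x>0$, let $\langle x\rangle$ be $\min\{x,1\}$ rounded up to an integer power of two. For each product $i$ and each block $a=(\ell,k)$ of type $j$, set

$$\bar x_i=\langle x_i+1/n\rangle,\qquad\theta_a=\langle z_a+y_{jk}+1/L\rangle.$$

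The constraints in (11) give

$$\bar x_i\ge x_i,\qquad\sum_i\bar x_i\le4K,\qquad\theta_a\ge\max\{z_a,\,y_{jk},\,1/L\},\qquad\sum_{a\in\ell}\theta_a\le6.\tag{12}$$

Let $H$ and $P$ be the smallest powers of two with $H\ge1+\ln L$ and $P\ge2nH$. Draw $\xi_k$ for each nonempty class and $U_i$ for each product, all uniform on $\{1/P,2/P,\dots,1\}$. We take each of the two families to be pairwise independent, and the families to be independent of each other. Using affine maps over the field with $P$ elements, we need only $P^4$ outcomes.

With each option $o=(a,i,h)$ in class $k$, we associate the event

$$E_o=\begin{cases}\{U_i\le\bar x_i\}&\text{if }h\le H,\\[2pt]
\Big\{\xi_k\le\theta_a,\ \ U_i\le\dfrac{\min\{\bar x_i,\theta_a\}}{H\theta_a}\Big\}&\text{if }h>H.\end{cases}$$

All thresholds are multiples of $1/P$, so these events have probabilities $\bar x_i$ and $\min\{\bar x_i,\theta_a\}/H$, respectively. Let $S$ be the set of products $i$ such that $E_o$ occurs for some option $o$ of $i$. A small value of $\xi_k$ brings many products of class $k$ into $S$ together. For each option $o=(a,i,h)$ and each block $a=(\ell,k)$ of type $j$, define

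$$Z_o=\frac{u_o}{h}\cdot\frac{\mathbf 1(E_o)}{\mathbb P\{E_o\}},\qquad Y_a=\sum_{i,h}\psi_{aih}Z_{aih},\qquad C_a=\mathbf 1(\xi_k\le\theta_a)+\sum_{i,h}Z_{aih},$$

$$D_a=1+\sum_{a'\in\ell}C_{a'}+\sum_{a'\in j}Y_{a'},\qquad t_a=\frac{Y_a}{D_a}.$$

Here, $Y_a$ is a tentative sales target with mean $y_a$, and $C_a$ measures how often the nest must offer block $a$ to support this target. Dividing by $D_a$ resolves the competition among the blocks and gives the final target $t_a$.

**Lemma 6.2 (Rounding)** *The set $S$ and the targets have the following properties.*

*(a) $\mathbb E\{|S|\}\le8K$.*

*(b) $y_a/14\le\mathbb E\{t_a\}\le y_a$ for every block $a$.*

*(c) In every outcome, $t_a=0$ whenever $V_a(S)=0$. Furthermore, $\sum_{a\in j}t_a\le1$ for every type $j$, and $\sum_{a\in\ell}t_a/V_a(S)^{\gamma_a}\le H^\gamma$ for every nest $\ell$.*

*Proof:* (a) If product $i$ of class $k$ is in $S$, then $U_i\le\bar x_i$ or $U_i\le\bar x_i/(H\max\{\xi_k,1/L\})$. We have

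$$\mathbb E\Big\{\frac1{\max\{\xi_k,1/L\}}\Big\}\le\int_0^1\frac{d\xi}{\max\{\xi,1/L\}}=1+\ln L\le H.$$

Thus, $\mathbb P\{i\in S\}\le2\bar x_i$, and (12) gives the claim.

(b) The upper bound holds because $D_a\ge1$. For the lower bound, fix an option $o=(a,i,h)$, where $a=(\ell,k)$ belongs to type $j$. We condition on $(\xi_k,U_i)$, which determines whether $E_o$ occurs, and bound the conditional expectation of $D_a$ in four parts.

- The constant and the indicator $\mathbf 1(\xi_k\le\theta_a)$ contribute at most 2.
- Among the blocks of type $j$, product $i$ lies only in $a$. Each option $(a,i,h')$ satisfies $h'\,\mathbb P\{E_{aih'}\}\ge\min\{\bar x_i,\theta_a\}\ge\sum_{h''}u_{aih''}$, so $\sum_{h'}Z_{aih'}\le1$. Since $\psi\le1$, these options contribute at most 2.
- An option $o'$ of another product in class $k$, in a block $a'$, has conditional probability at most $\mathbb P\{E_{o'}\}/\theta_{a'}$. By (12), such options contribute at most $z_a/\theta_a\le1$ to the first sum in $D_a$. They contribute at most $\sum_{a'}y_{a'}/\theta_{a'}\le1$ to the second, where $a'$ ranges over the blocks of type $j$ in class $k$.
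- Each indicator or option in another class keeps its unconditional expectation. These terms contribute at most $\sum_{a'\in\ell}(\theta_{a'}+z_{a'})+\sum_{a'\in j}y_{a'}\le8$.

Therefore, $\mathbb E\{D_a\mid E_o\}\le14$. By Jensen's inequality, $\mathbb E\{Z_o/D_a\}=\frac{u_o}h\,\mathbb E\{1/D_a\mid E_o\}\ge\frac{u_o}{14h}$. Multiplying by $\psi_o$ and adding over the options of block $a$ gives the claim.

(c) If $Y_a>0$, then some product of $\mathcal N_a$ is in $S$, which gives the first claim. The second follows from $D_a\ge\sum_{a'\in j}Y_{a'}$. For the third, since $D_a\ge\sum_{a'\in\ell}C_{a'}$ and $H^{\gamma_a}\le H^\gamma$, it is enough to show that

$$Y_a\le C_a\,(HV_a(S))^{\gamma_a}.\tag{13}$$

Let $Z^-$ and $Z^+$ be the sums of $Z_{aih}$ over the options of block $a$ with $h\le H$ and $h>H$, respectively. If $h\le H$ and $Z_{aih}>0$, then $i\in S$, so $\psi_{aih}\le(HV_a(S))^{\gamma_a}$. These options contribute at most $Z^-(HV_a(S))^{\gamma_a}$ to $Y_a$.

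For the other options, $\sum_hu_{aih}\le\min\{\bar x_i,\theta_a\}$ gives $\sum_{h>H}hZ_{aih}\le H\,\mathbf 1(i\in S)$. By Hölder's inequality,

$$\sum_i\sum_{h>H}Z_{aih}(hv_{ij})^{\gamma_a}\le(Z^+)^{1-\gamma_a}\Big(\sum_i\sum_{h>H}Z_{aih}\,hv_{ij}\Big)^{\gamma_a}\le(Z^+)^{1-\gamma_a}(HV_a(S))^{\gamma_a}.$$

We have $Z^+=0$ unless $\xi_k\le\theta_a$, so $(Z^+)^{1-\gamma_a}\le\mathbf 1(\xi_k\le\theta_a)+Z^+$. Adding the two contributions gives (13). ■

**From Sales Targets to Stocking Quantities:**

We split the target of each block among its products in proportion to their weights. Set $\Delta_i=0$ for $i\notin S$. For $i\in S$, with $j$ denoting the type of block $a$, set

$$\Delta_i=\sum_{a:\,i\in\mathcal N_a}\tau_a\,t_a\,\frac{v_{ij}}{V_a(S)}.$$

In the next lemma, we use these targets to bound the surrogate from below by a separable function.

**Lemma 6.3 (Separable Lower Bound)** *In every outcome and for every $\boldsymbol c\in\mathbb Z_+^n$, we have $f(\boldsymbol c)\ge\frac1{2H^\gamma}\sum_ir_i\min\{c_i,\Delta_i\}$.*

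*Proof:* We first turn the targets into offer probabilities, in the manner of the sales-based formulation of Gallego et al. (2015). Fix a type $j$. Let $p_a=t_a/(2H^\gamma)$, $p_0=1-\sum_{a\in j}p_a$ and $W_a=V_a(S)^{\gamma_a}$. By Lemma 6.2(c), $p_0\ge\frac12$ and $\sum_{a\in\ell}p_a/(p_0W_a)\le1$ for every nest $\ell$ of type $j$. Hence, there is a distribution $\nu$ over collections $\mathcal B$ of blocks, with at most one block from each nest, that includes block $a$ with probability $p_a/(p_0W_a)$.

Offer the assortment $S\cap\bigcup_{a\in\mathcal B}\mathcal N_a$ with probability $\nu(\mathcal B)\,p_0\,(1+\sum_{a\in\mathcal B}W_a)$. These probabilities add up to $p_0+\sum_{a\in j}p_a=1$. The customer buys from block $a$ with probability $\sum_{\mathcal B\ni a}\nu(\mathcal B)p_0W_a=p_a$. If we follow this plan for every type and ignore the inventories, then the total expected demand for product $i$ is $\Delta_i'=\Delta_i/(2H^\gamma)$.

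By linear programming duality, there are multipliers $\boldsymbol\mu\ge0$ such that

$$f(\boldsymbol c)=\sum_ic_i\mu_i+\sum_j\tau_j\max_{Q\subseteq\mathcal N}\sum_i\phi_{ij}(Q)(r_i-\mu_i).$$

Replacing $r_i-\mu_i$ by its positive part does not change the maximum, because by substitutability we can drop the products with $r_i<\mu_i$ from any assortment. Each maximum is at least the average under the plan above, so

$$f(\boldsymbol c)\ge\sum_i\big(c_i\mu_i+\Delta_i'\,[r_i-\mu_i]^+\big)\ge\sum_ir_i\min\{c_i,\Delta_i'\}\ge\frac1{2H^\gamma}\sum_ir_i\min\{c_i,\Delta_i\}.\qquad■$$

**Stocking Algorithm:**

**Step 1: (Relaxation)** Solve the linear program (11).

**Step 2: (Rounding)** For each of the $P^4$ outcomes, compute the targets $(\Delta_i:i\in\mathcal N)$.

**Step 3: (Stocking)** For each outcome, maximize $\sum_ir_i\min\{c_i,\Delta_i\}$ over $\boldsymbol c\in\mathbb Z_+^n$ with $\sum_ic_i\le K$. Return the solution $\widehat{\boldsymbol c}$ with the largest objective value over all outcomes.

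The objective in Step 3 is separable and concave, and each product has at most two distinct positive marginal values, so we can maximize it by sorting. All steps use rational arithmetic and take polynomial time.

**Proof of Theorem 3.2:**

Let $\mathsf{Rev}=\sum_ir_i\Delta_i$ and $\mathsf{Units}=\sum_i\lceil\Delta_i\rceil$. We have $\mathsf{Rev}\ge\sum_a\tau_ar_at_a$ and $\mathsf{Units}\le|S|+\sum_a\tau_at_a$. Lemma 6.2 and the constraint $\sum_a\tau_ay_a\le K$ give $\mathbb E\{\mathsf{Rev}\}\ge\mathsf{relax}/14$ and $\mathbb E\{K+\mathsf{Units}\}\le10K$. Therefore, some outcome satisfies

$$\frac{K}{K+\mathsf{Units}}\,\mathsf{Rev}\ge\frac{\mathsf{relax}}{140}.$$

In this outcome, setting $c_i=\lceil\Delta_i\rceil$ gives the objective value $\mathsf{Rev}$ in Step 3. Keeping the $\min\{K,\mathsf{Units}\}$ units with the largest marginal values makes the solution feasible and preserves at least a $K/(K+\mathsf{Units})$ fraction of this value. Thus, the largest objective value in Step 3 is at least $\mathsf{relax}/140$. By Lemmas 6.3 and 6.1, along with $H^\gamma\le2(1+\ln L)^\gamma$,

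$$f(\widehat{\boldsymbol c})\ge\frac{\mathsf{relax}}{280\,H^\gamma}\ge\frac{1-\gamma}{26880\,(1+\ln L)^\gamma}\,\mathsf{app}.$$

This is the first claim with $\kappa=1/53760$. The second follows because the sampling policy earns at least $\frac12f(\widehat{\boldsymbol c})$ and $\mathsf{app}\ge\mathsf{opt}$. ■

## 7. Conclusions

Unless $P=NP$, the constant-factor guarantee for joint stocking and assortment customization does not extend from the multinomial logit model to the nested logit model, even with one nest. For a fixed bound $\gamma<1$ on the dissimilarity parameters, the best factor has order $(\log\log\rho)^{-\gamma}$. The loss is unbounded, but it grows very slowly with the range of the revenues.

Three questions remain. First, our upper and lower bounds depend differently on $1-\gamma$, so they do not describe the transition to the multinomial logit model as $\gamma$ approaches one. Second, our bound in terms of $n$ needs a stronger assumption than $P\ne NP$ and gives up $\epsilon$ in the exponent. Third, it would be useful to know whether rounding with shared multipliers can be tuned to give good constants on instances of practical size.

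## References

Aouad, A., V. Farias, R. Levi, D. Segev. 2018. The approximability of assortment optimization under ranking preferences. *Operations Research* **66**(6).

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45**(3).

Bai, Y., O. El Housni, P. Rusmevichientong, H. Topaloglu. 2025. Coordinated inventory stocking and assortment customization. *Operations Research* **73**(6). Result numbers refer to the manuscript of July 11, 2024.

Chekuri, C., J. Vondrák, R. Zenklusen. 2014. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM Journal on Computing* **43**(6).

Davis, J. M., G. Gallego, H. Topaloglu. 2014. Assortment optimization under variants of the nested logit model. *Operations Research* **62**(2).

El Housni, O., U. Hennebelle. 2026. A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.

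El Housni, O., H. Topaloglu. 2023. Joint assortment optimization and customization under a mixture of multinomial logit models: On the value of personalized assortments. *Operations Research* **71**(4).

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* **45**(4).

Feldman, J., Y. Huang, H. Zhang. 2026. Inventory and assortment optimization under general choice: A unified approximation framework. arXiv:2611.05708.

Feldman, J., H. Topaloglu. 2015. Capacity constraints across nests in assortment optimization under the nested logit model. *Operations Research* **63**(4).

Gallego, G., R. Ratliff, S. Shebalov. 2015. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* **63**(1).

Kleinberg, J., É. Tardos. 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *Journal of the ACM* **49**(5).

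Patton, K., M. Russo, S. Singla. 2023. Submodular norms with applications to online facility location and stochastic probing. arXiv:2310.04548.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* **27**(3).

Sun, S., R. Udwani, Z.-J. M. Shen. 2024. A unified algorithmic framework for dynamic assortment optimization under MNL choice. arXiv:2404.03604.

Udwani, R. 2021. Submodular order functions and assortment optimization. arXiv:2107.02743.
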